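# Parity Is the Only Obstacle to Width-Independent Loop-Free Programs for Regular Predicates and Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a single loop-free program can implement an operation on bit strings of every width. Programs compute on integers with addition, subtraction, multiplication, division, comparisons, bitwise operators, bounded variable shifts, and an operator that propagates bits downward. At width $n$ they receive their inputs and the number $2^n$, but neither $n$ itself nor any other width-dependent constant. No finite set of examples can show that such a synthesis problem is unrealizable.

We give one induction hypothesis over infinitely many examples that all these programs preserve. It implies that each program computes parity at only finitely many widths. For total predicates and functions specified by finite automata, we prove that there is no other obstacle: a program exists exactly when the specification does not contain parity under a block encoding. Realizability is therefore decidable, in polynomial space from a deterministic automaton. For instance, the number of ones can be tested for divisibility by $q$ exactly when $q$ is odd. The same hypothesis rules out programs for bit reversal and carry-less multiplication.

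## 1 Introduction

A synthesis problem is *unrealizable* if no program in its search space meets its specification. Kim, D'Antoni, and Reps [13] introduced unrealizability logic to turn such claims into checkable proofs. A proof runs all programs of a grammar on a vector of examples and establishes an induction hypothesis for each nonterminal. The vector may be infinite, which lets the logic reach problems that are solvable on every finite set of examples.

The logic does not say how to find the examples or the hypothesis. The infinite-example proof in [13] concerns equality tests and constant assignments, whereas the underlying language also has multiplication and division. We treat the entire loop-free part of that language, together with the bit operations familiar from synthesis benchmarks [9].

**Example 1.1.** Let $x$ be an $n$-bit input and $N=2^n$. For every $n$, the following program counts the ones of $x$ modulo 3:
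$$\mu := (N\cdot N-1)\ \mathrm{div}\ 3;\qquad y := \big((x\,\&\,\mu)+((x\ \mathrm{div}\ 2)\,\&\,\mu)\big)\bmod 3 .$$
The mask $\mu$ selects the even positions, and $4\equiv1\pmod 3$. Now ask for the count modulo 2. A lookup table handles any finite set of examples, and well-known programs handle 32 or 64 bits. We prove that no program handles infinitely many widths.

This example turns out to account for every unrealizable problem in a large class.

> A total predicate or function specified by a finite automaton has a loop-free program for all widths if and only if it does not contain parity under a block encoding.

*Contributions.* For the language defined in §3.1, we provide:

- An induction hypothesis over infinitely many examples that every loop-free program preserves, even with multiplication and division by variables (§3).
- A proof that containing parity is a sound criterion for unrealizability, and a complete one for regular total predicates and functions. This gives a decision procedure (§4).
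- Unrealizability proofs for parity, carry-less multiplication, bit extraction, and bit reversal (§5).

We know of no earlier lower bound for a finite-state function against programs that combine multiplication, division by variables, and bitwise operators. Our results assume that $2^n$ is the only width-dependent constant. They do not settle the cost of parity on a word RAM that is given $n$ or arbitrary precomputed masks.

§2 explains the ideas, §6 covers related work, and Appendix A contains the proofs.

## 2 Motivating Examples

To refute programs for parity, we use the inputs
$$x=X_1+\dots+X_m,\qquad N=X_{m+1},\qquad X_j=2^{p_j},$$
where $p_1,p_2,\dots$ grow quickly. We want every test made by a program to be eventually periodic in $m$ with an *odd* period. Such a test cannot follow the parity of $m$.

### 2.1 Challenge 1: Mixing Arithmetic with Bit Operations

Multiplication is easy to describe on polynomials. In
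$$x^2=\sum_i X_i^2+2\sum_{i<j}X_iX_j,$$
the number of terms grows with $m$, but each coefficient depends only on the order of the indices. Bitwise operations instead need a description of the digits.

The two descriptions can be converted into each other. Distinct monomials occupy distant positions, and the digits between them are constant in a suitable base $b=2^D$. Those digits can carry global information. For example, when all $p_j$ are even, the base-4 digits of $x\ \mathrm{div}\ 3$ count the higher ones of $x$ modulo 3. In general they record a sum modulo $b-1$. This number is odd, which is the source of our odd periods.

### 2.2 Challenge 2: Division by a Variable

Simply placing the ones far apart does not work. A program can compute $X_1=x\,\&\,(-x)$. If $p_1$ divides every $p_j$ and $m<X_1-1$, then $x\bmod(X_1-1)=m$.

We defeat this program by fixing $p_1$ first and letting $m$ grow afterward. The divisor then becomes a constant. In general, we show that the leading monomial of a divisor involves only variables near the two ends of the list $X_1,\dots,X_{m+1}$. We turn the first few variables into constants and the last few into powers of one variable. Integer division then reduces to polynomial division, while arbitrarily many variables in the middle remain free.

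### 2.3 Why Not Circuit Lower Bounds?

Addition and bitwise operators have constant-depth circuits of polynomial size, and parity does not [8]. This settles the problem for programs with only those operators. The argument fails for multiplication, because parity reduces to multiplication by such circuits [8]. That reduction first spreads the input bits apart, a step that costs a circuit nothing. Our proof has to use the specific operators available to a program.

## 3 An Induction Hypothesis for Loop-Free Programs

### 3.1 Preliminary Definitions

A *program* is a statement of the following grammar. Variables hold unbounded integers.
$$
\begin{aligned}
\mathit{Stmt} ::={}& x:=E \mid \mathit{Stmt};\mathit{Stmt}\mid \mathsf{if}\ \mathit{Cond}\ \mathsf{then}\ \mathit{Stmt}\ \mathsf{else}\ \mathit{Stmt}\\
E ::={}& 0\mid 1\mid x\mid E+E\mid E-E\mid E\cdot E\mid E\ \mathrm{div}\ E\mid \mathsf{if}\ \mathit{Cond}\ \mathsf{then}\ E\ \mathsf{else}\ E\\
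&\mid E\,\&\,E\mid \mathrm{pow}(E,E)\mid \mathrm{fill}(E,E)\\
\mathit{Cond} ::={}& \mathsf{true}\mid\mathsf{false}\mid\neg \mathit{Cond}\mid \mathit{Cond}\wedge \mathit{Cond}\mid E<E\mid E==E
\end{aligned}
$$
This is the loop-free language of [13] with three more operators. Bits refer to infinite two's-complement expansions.

- $a\ \mathrm{div}\ c$ is $\lfloor a/c\rfloor$, or 0 if $c=0$.
- $a\,\&\,c$ is bitwise conjunction.
- $\mathrm{pow}(a,c)$ is $2^a$ if $a\ge0$ and $2^a\le c$, and is 0 otherwise.
- Bit $i$ of $\mathrm{fill}(a,c)$ is 1 iff, for some $j\ge i$, bit $j$ of $a$ and bits $i,\dots,j-1$ of $c$ are all 1. It is a carry chain that runs downward.

Remainders and the other bitwise operators are definable. Given $N=2^n$, so are signed and unsigned $n$-bit arithmetic, the high half of a product, and shifts by variable amounts. A program is *plain* if it multiplies and divides only by constants and does not use pow.

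**Definition 3.1 (Specification).** Let $A=\{0,1\}^k$. A word $w\in A^n$, with $n\ge1$, encodes inputs $x_1,\dots,x_k\in[0,2^n)$, least significant bits first. A program starts with these inputs, with $N=2^n$, and with all other variables 0. A *specification* is one of the following.

- A *predicate* $K\subseteq A^+$. The final value of $y$ must be 1 if $w\in K$ and 0 otherwise.
- A length-preserving *function* $\psi:A^+\to\{0,1\}^+$. The final value of $y$ must be the number encoded by $\psi(w)$.

It is *realizable* if one program is correct on all inputs of all widths.

The *language* of a predicate is $K$ itself. The language $K$ of a function $\psi$ consists of the input words with exactly one position marked, such that the output bit at that position is 1. A specification is *regular* if its language is. A function is *causal* if $\psi(w)$ is always a prefix of $\psi(ww')$.

**Definition 3.2 (Parity Witness).** A *parity witness* for a specification with language $K$ is a tuple of words $(w_{\rm lo},u,v,w_{\rm hi})$, with $|u|=|v|\ge1$, such that for all $j\ge1$ and $z_1,\dots,z_j\in\{u,v\}$,
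$$w_{\rm lo}\,z_1\cdots z_j\,w_{\rm hi}\in K\iff\text{an odd number of the }z_i\text{ equal }u .$$

### 3.2 Tame Vector-States

For odd $q$, write $a\sim_q a'$ if $a=a'$, or if $a,a'\ge q$ and $a\equiv a'\pmod q$.

An *index tuple* is $(m;i_1,\dots,i_d)$ with $m\ge0$ and $0\le i_l\le m+1$. Its *gaps* are the differences between consecutive members of the set $\{0,i_1,\dots,i_d,m+1\}$. Two index tuples have the same *$q$-type* if their lists $(0,i_1,\dots,i_d,m+1)$ satisfy the same equalities and inequalities, and corresponding gaps are related by $\sim_q$.

**Definition 3.3.** A function on index tuples of a fixed arity is *odd-periodic* if, for some odd $q$, it depends only on the $q$-type. Such a function has finite range.

**Lemma 3.4.**

1. Odd-periodic functions are closed under pointwise combination. They are also closed under permuting, repeating, or adding indices, and under setting an index to $0$ or $m+1$.
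2. If $F(m;\vec\imath,j)$ is odd-periodic, so are $\exists j.\,F$ for Boolean $F$, and $(\sum_jF)\bmod r$ for integer $F$ and odd $r$.
3. Suppose an odd-periodic predicate holds of exactly one tuple for each $m$. Then there is an $r\ge1$, independent of $m$, such that every index of that tuple is at most $r$ or at least $m+1-r$.

**Definition 3.5 (Tame Polynomial).** Put $X_0=1$ and $Y=X_{m+1}$. A *tame polynomial* is a family $f=(f_m)_{m\ge0}$ with $f_m\in\mathbb Q[X_1,\dots,X_{m+1}]$ such that, for some $d$, every $f_m$ has degree at most $d$, and the coefficient of $X_{i_1}\cdots X_{i_d}$ in $f_m$ is an odd-periodic function of $(m;i_1,\dots,i_d)$.

Next we specify where these polynomials are evaluated.

**Definition 3.6 (Grid).** A *grid* is a triple $\Gamma=(D,B,T)$, where $D\ge1$ and $B\ge2$ are integers and $T$ is an infinite set of positive multiples of $D$. A *point* with *count* $m$ is a sequence $p=(p_1,\dots,p_{m+1})$ of multiples of $D$ such that
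$$p_1\ge B,\qquad p_{j+1}\ge Bp_j,\qquad p_{m+1}\in T .$$
We write $t$ for $p_{m+1}$. A function $F$ on the points is a *tame value* if $F(p)=f_m(2^{p_1},\dots,2^{p_{m+1}})$ for a tame polynomial $f$.

Every grid has points of every count. A *vector-state* on $\Gamma$ assigns a program state to each point, and programs act on it pointwise. It is *tame* if each variable is a tame value.

**Definition 3.7 (Refinement).** A *refinement* of $\Gamma$ is a grid $\Gamma'$ with a map from its points to those of $\Gamma$ of the form
$$(p_1,\dots,p_m,t)\mapsto(k_1,\dots,k_r,\ p_1,\dots,p_m,\ c_1t+e_1,\dots,c_st+e_s),$$
for fixed integers $r\ge0$, $s\ge1$, $k_i\ge1$, $c_i\ge1$, and $e_i\ge0$.

Refinements compose, and each changes the count by a constant. Values and vector-states are transferred to $\Gamma'$ by composing with the map. Increasing $B$ is a refinement with the identity map.

### 3.3 Preservation by Expressions and Statements

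*Arithmetic and comparisons.* These operators can be handled directly on polynomials.

**Lemma 3.8.** Tame polynomials are closed under sums, products, and taking the coefficient of a fixed power of $Y$. Tame values remain tame under refinement.

**Lemma 3.9.** If $F$ is a tame value, then after increasing $B$, the sign of $F(p)$ is an odd-periodic function of the count of $p$.

*Bit operations.* Here we use the conversion described in §2.1.

**Lemma 3.10.** If $F,G$ are tame values, then on some refinement $\lfloor F\rfloor$, $\lfloor F\rfloor\,\&\,\lfloor G\rfloor$, and $\mathrm{fill}(\lfloor F\rfloor,\lfloor G\rfloor)$ are tame.

*Division and shifts.* The next lemma makes the step of §2.2 precise.

**Lemma 3.11 (Freezing).** Let $G$ be a tame value that is nowhere zero. On some refinement, $G$ is given by a tame polynomial
$$g_m=\gamma_mY^{a_m}+(\text{terms of lower degree in }Y),$$
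where $\gamma_m$ is a nonzero rational and $(\gamma_m,a_m)$ is odd-periodic in $m$.

**Lemma 3.12.** If $F,G$ are integer-valued tame values, then on some refinement $F\ \mathrm{div}\ G$ and $\mathrm{pow}(F,G)$ are tame.

*Statements.* Fix a grid. Let $\mathcal I$ be the following property of vector-states: *every refinement has a further refinement on which the vector-state is tame*. As in [13], a triple $\{\!|\mathcal P|\!\}\,S\,\{\!|\mathcal Q|\!\}$ is valid if every program in $S$ maps vector-states satisfying $\mathcal P$ to vector-states satisfying $\mathcal Q$.

**Theorem 3.13.** For every program and every tame vector-state, the output vector-state is tame on some refinement. Consequently $\{\!|\mathcal I|\!\}\ \mathit{Stmt}\ \{\!|\mathcal I|\!\}$ is valid.

## 4 Soundness, Completeness, and Decidability

The hypothesis $\mathcal I$ prevents a program from following the parity of the count.

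**Lemma 4.1.** No program, started in a tame vector-state, ends with $y\ne0$ at exactly the points of odd count.

A parity witness supplies a tame vector-state: put the block $u$ at offsets $p_1,\dots,p_m$ and the block $v$ everywhere else.

**Theorem 4.2 (Soundness).** Suppose a specification, regular or not, has a parity witness $(w_{\rm lo},u,v,w_{\rm hi})$. Then each program is correct at only finitely many widths $n\equiv|w_{\rm lo}w_{\rm hi}|\pmod{|u|}$.

### 4.1 Completeness for Regular Specifications

Let $K$ be regular, and let $\eta$ map each word to the transformation it induces on the minimal automaton of $K$. For some $s\ge1$, the words of length $s$ and the words of length $2s$ have the same image $\Sigma$ under $\eta$. This image is the *stable semigroup* of $K$. A subgroup of $\Sigma$ is any subset that forms a group under its product.

**Theorem 4.3 (Completeness).** For a regular specification, the following are equivalent:

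1. It is realizable.
2. It has no parity witness.
3. Every subgroup of its stable semigroup has odd order.
4. It is realized by a plain program.

For predicates and causal functions, the program in (4) can be chosen without fill.

The step from (3) to (4) decomposes $\Sigma$ into flip-flops and simple groups. The odd order theorem says that these groups are cyclic. One addition runs a flip-flop across a whole word, and divisions by constants run a counter with odd modulus. Thus multiplication and division by variables never enlarge the set of realizable regular specifications.

### 4.2 Decidability

**Theorem 4.4.** Given a deterministic automaton for the language of a regular specification, realizability is decidable in polynomial space. One can also compute a program if the specification is realizable, and a parity witness if it is not.

By contrast, checking a *given* program against a regular specification is undecidable. A program that tests whether a polynomial in its inputs vanishes realizes the empty predicate iff that polynomial has no root in the natural numbers. This is Hilbert's tenth problem.

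## 5 The Power of the Hypothesis

**Example 5.1 (Counting).** The predicate "the number of ones is divisible by $q$" is realizable iff $q$ is odd. For odd $q$, its stable semigroup is $\mathbb Z/q$. For even $q$, the tuple $(1^{q/2},1^{q/2},0^{q/2},\varepsilon)$ is a witness.

Parity itself has the witness $(\varepsilon,1,0,\varepsilon)$, so each program computes it at only finitely many widths. Up to renaming, there are finitely many programs of each size. Hence the least size of a program for $n$-bit parity tends to infinity, in particular along the widths $n=2^j$.

**Example 5.2 (Positions).** The predicate "the lowest one is at an even position" is realized by testing $x\,\&\,(-x)\,\&\,\mu$, with $\mu$ from Example 1.1. Its automaton counts modulo 2, but it counts positions. This is why Definition 3.2 requires $|u|=|v|$.

**Example 5.3 (Beyond Regular Specifications).** Each program computes any of the following operations at only finitely many widths.

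- *Carry-less multiplication.* Bit $n-1$ of the carry-less product of $x$ and $N-1$ is the parity of $x$.
- *Bit extraction*, which packs the bits selected by a mask. If $x$ has $m$ ones, extracting $x$ with the mask $x$ gives $2^m-1$. This is divisible by 3 iff $m$ is even.
- *Bit reversal.* Suppose a program is correct on an infinite set $T$ of widths. Use the grid $(1,4,T)$ with $x=\sum_{j=1}^mX_j$ and $N=Y$. Then
$$\frac{x\cdot\mathrm{rev}(x)}{2^{n-1}}=m+\sum_{i>j}2^{p_i-p_j}+\sum_{i<j}2^{p_i-p_j}.$$
The first sum is an even integer. The second is at most $\sum_{j\ge2}2^{1-3p_j/4}<1$, because $p_j\ge4^j$. So bit $n-1$ of the product is the parity of $m$, contradicting Lemma 4.1.

## 6 Related and Future Work

*Unrealizability.* Nope [10] and Nay [11] refute synthesis problems on finitely many examples, and Nay decides this case for conditional linear integer arithmetic. Kamp and Philippsen [12] use bit dependencies to refute bit-vector problems. Caulfield et al. [6] prove decidability over finite domains and undecidability for bit-vector grammars with concatenation. Our use of infinite vector-states and a grammar-wide hypothesis comes from [13]. Kim et al. [14] later gave a relatively complete logic for sets of programs with loops. Our completeness theorem concerns one grammar and one class of specifications, and it needs no oracle.

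*Bit-vector programs.* Warren [23] and Knuth [15] study what can be computed with word operations. The connection between addition, automaton cascades, and star-free languages is due to Bergeron and Hamel [4] and Serre [22]; see also Paperman et al. [21]. Our upper bound follows their approach and adds odd counters through division. Barrington et al. [2] characterize the regular languages in $\mathrm{AC}^0$ by the absence of nontrivial groups in the stable semigroup. That result is the model for Theorem 4.3.

*Lower bounds with multiplication.* Mansour, Schieber, and Tiwari [18] prove lower bounds with multiplication and floor, without bitwise operators. We borrow their idea of restricting inputs until a quotient becomes a polynomial. Bshouty [5] proves lower bounds with multiplication and bit operations, without division. Ajtai [1] allows all these operators and also the constant $n$. His hard problem is the solvability of an equation between terms, rather than a finite-state function.

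Placing letters at rapidly growing positions is a standard device in the study of logics with numerical predicates [3]. Krebs and Sreejith [16] use it with addition and group quantifiers. The ingredients we add are the conversion between tame polynomials and digits, and the freezing of both ends of the example.

*Open directions.* The bound in pow is necessary: with unrestricted exponentiation, every Kalmár elementary function is given by a term [19]. We leave open whether parity is realizable when the program receives $n$ as a number, as parametric bit-vector formulas may [20]. We also leave open the classification for relational specifications and for specifications with preconditions.

## 7 Conclusion

One induction hypothesis over infinitely many examples covers all loop-free programs built from the arithmetic and bit operators of §3.1. For regular total predicates and functions, it proves every true claim of unrealizability. The examples it needs are generated by four words, which can be computed from the specification.

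## A Proofs

We write $[P]$ for 1 if $P$ holds and 0 otherwise. **Every choice of a large $B$ below is independent of the count $m$.** This is possible because a tame polynomial has bounded degree and only finitely many distinct coefficients.

### A.1 Tame Polynomials

**Proof of Lemma 3.4.**

(1) If $q$ divides $q'$, the $q'$-type determines the $q$-type. So finitely many odd-periodic functions share one odd $q$. Since $\sim_q$ respects addition, the $q$-type of a tuple determines that of any tuple formed from its indices, $0$, and $m+1$.

(2) Let $F$ depend only on the $q$-type. Take a gap of $(m;\vec\imath)$ of length at least $3q$, and lengthen it by $q$. Consider the types of the tuples $(m;\vec\imath,j)$.

An index $j$ outside the interior of this gap keeps its type. So does an index inside it at a given distance less than $q$ from either end. The type of any other index in the gap depends only on its offset modulo $q$. Each residue occurred before, and now occurs once more.

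Lengthening the gap by $qr$ therefore preserves the set of types that occur, and preserves their multiplicities modulo $r$. Tuples with the same $3qr$-type are connected by such steps and their inverses. Both functions thus depend only on the $3qr$-type, taking $r=1$ for the quantifier.

(3) Let the predicate have $d\ge1$ indices and depend only on the $q$-type. Put $r=2qd$. An index farther than $r$ from both ends has a gap longer than $2q$ on each side. Moving all indices between these two gaps up by $q$ gives a different tuple with the same $m$ and the same $q$-type. This contradicts uniqueness. ∎

**Proof of Lemma 3.8.** If Definition 3.5 holds for $d$, it holds for all larger $d$ by Lemma 3.4(1). The same lemma handles sums and coefficients of powers of $Y$.

The coefficient of a monomial $M$ in a product is a sum over the factorizations of $M$ into two monomials. Their number is bounded, and they correspond to subtuples determined by the order type of $M$. So Lemma 3.4(1) applies again.

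A refinement substitutes $2^{k_i}$ for the first $r$ variables and $2^{e_i}Y^{c_i}$ for the last $s$, and renumbers the others. Degrees remain bounded. Let $M$ be a monomial in the new variables $X_1,\dots,X_m$. The new coefficient of $MY^a$ is a fixed finite linear combination of old coefficients. Each belongs to the renumbered $M$ times a fixed monomial in the first $r$ and last $s$ variables. Every gap of the old tuple is either constant or a gap of $M$ plus a nonnegative constant. Its $q$-type is therefore determined by that of $M$. ∎

*The order of monomials.* Order the monomials of degree at most $d$ lexicographically, with higher-numbered variables more significant. Monomials correspond to nondecreasing $d$-tuples, and comparing two of them depends only on the order of their indices. By Lemma 3.4, definitions that compare monomials, quantify over them, or sum over them modulo an odd number preserve odd-periodicity.

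Write $M(p)$ for the value of $M$ at $p$, and assume $B\ge2d$. Let $M'<M$, and let $X_j$ be the highest variable in which they differ. With $p_0=0$,
$$\log_2M(p)-\log_2M'(p)\ \ge\ p_j-dp_{j-1}\ \ge\ p_j/2\ \ge\ B/2. \tag{1}$$
For coefficients $c_{M'}$ of absolute value at most $C$, summing a geometric series gives
$$\Big|\sum_{M'<M}c_{M'}M'(p)\Big|\ \le\ 2C\,2^{-B/2}M(p). \tag{2}$$

**Proof of Lemma 3.9.** Choose $B\ge2d$ so that $2C2^{-B/2}$ is smaller than the absolute value of every nonzero coefficient. By (2), the sign of $F(p)$ is the sign of the leading coefficient of $f_m$, or 0 if $f_m=0$. This is defined by quantifying over monomials. ∎

In particular, indicators such as $[F<0]$ and $[F=0]$ become tame values of degree 0.

### A.2 Bit Operations

**Proof of Lemma 3.10.**

*Choosing the base.* Let $F,G$ have degree at most $d$. Choose a multiple $D'\ge2$ of $D$ such that, for $b=2^{D'}$, every denominator of their coefficients divides $b(b-1)$. This is possible because 2 has finite multiplicative order modulo every odd number.

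Some residue $e\in[0,D')$ contains infinitely many members of $T$. Refine by $t\mapsto t+e$ to the grid
$$\big(D',\ B,\ \{t>0: D'\mid t,\ t+e\in T\}\big).$$
This multiplies coefficients by nonnegative powers of 2, so their denominators still divide $b(b-1)$. Let $C$ bound their absolute values, and choose $H\ge1$ with $b^H\ge2C$. From now on we only increase $B$.

List all monomials of degree at most $d$ as $1=M_0<\dots<M_z$. Write $M_i(p)=b^{\epsilon_i}$ and put $\epsilon_{z+1}=\infty$. By (1), we may assume $\epsilon_{i+1}-\epsilon_i\ge2H+4$.

Digit $j$ of a number $V$ is $\lfloor V/b^j\rfloor\bmod b$. An integer-valued function has a *layout of radius $H$* if there are odd-periodic functions $\lambda_{-H},\dots,\lambda_H,\phi$ of a monomial such that, at every point:

- digit $\epsilon_i+h$ is $\lambda_h(M_i)$ for $|h|\le H$, forming the *window* of $M_i$;
- digit $j$ is $\phi(M_i)$ for $\epsilon_i+H<j<\epsilon_{i+1}-H$, forming the *run* of $M_i$.

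*From polynomials to layouts.* Write the coefficient of $M_i$ in $F$ as $c_i=a_i/(b(b-1))$ with $a_i\in\mathbb Z$. Put
$$\rho_i=\Big(\sum_{l>i}a_l\Big)\bmod(b-1),\qquad \theta_i=\sum_{l<i}c_l\,b^{\epsilon_l-\epsilon_i}.$$
Because **$b-1$ is odd**, $\rho_i$ is an odd-periodic function of $M_i$. For large $B$, so are the signs of $\theta_i$ and $c_i+\theta_i$: by (2), each is the sign of the last nonzero coefficient in the sum. We may also assume $|\theta_i|\le C$ and $b|\theta_i|<\delta$, where $\delta=1/((b-1)b^{H+1})$.

Let $\epsilon_i-1\le j\le\epsilon_{i+1}-2$, and put $h=j-\epsilon_i$. Then
$$\frac{F}{b^j}=\sum_{l>i}\frac{a_l\,b^{\epsilon_l-j-1}}{b-1}+(c_i+\theta_i)b^{-h}.$$
Every exponent in the sum is at least 1, and $b^k\equiv b\pmod{b(b-1)}$ for $k\ge1$. Hence digit $j$ of $F$ is
$$\Big\lfloor\frac{b\rho_i}{b-1}+(c_i+\theta_i)b^{-h}\Big\rfloor\bmod b .$$
There are two cases.

- If $-1\le h\le H$, then $b\rho_i/(b-1)+c_ib^{-h}$ is a multiple of $\delta$, and $|\theta_ib^{-h}|<\delta$. The digit depends only on $\rho_i$, $c_i$, $h$, and the sign of $\theta_i$.
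- If $h>H$, then $|(c_i+\theta_i)b^{-h}|\le1/b<1/(b-1)$. The digit depends only on $\rho_i$ and the sign of $c_i+\theta_i$. This defines $\phi(M_i)$.

For $i\ge1$, the window digits with $h<-1$ equal $\phi(M_{i-1})$. Finally, $\lfloor F\rfloor$ has the digits of $F$ at nonnegative positions and zeros at negative positions. So $\lfloor F\rfloor$ has a layout of radius $H$, and so does $\lfloor G\rfloor$.

*Operating on layouts.* Conjunction acts digit by digit, so it preserves layouts.

For fill, let $\beta_j$ be the lowest bit of digit $j$ of the result. That digit is determined by digit $j$ of the operands and by $\beta_{j+1}$. For fixed operand digits, the map $\beta_{j+1}\mapsto\beta_j$ is a composition of maps $\beta\mapsto a\vee(c\wedge\beta)$. It is therefore constant or the identity.

Consequently, a finite run acts on the incoming bit as a single digit does. All its result digits are equal, except possibly the highest. In the final, infinite run, every result bit is the sign bit of the first operand, and we regard that run as a constant map.

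The run and window of $M_i$ together thus act by a map that is constant or the identity, and is odd-periodic in $M_i$. For $i<z$, the bit entering the run of $M_i$ is the value of the first constant map above it. This is defined by quantifying over monomials. Moving the two end digits of each run into the adjacent windows gives a layout of radius $H+1$.

*From layouts to polynomials.* Let an integer-valued function $V$ have a layout of radius $H'$. A finite run contributes
$$\phi(M_i)\,\frac{b^{\epsilon_{i+1}-H'}-b^{\epsilon_i+H'+1}}{b-1}$$
to $V$. The infinite run has digit $0$ or $b-1$, and in two's complement it contributes $-\phi(M_z)b^{\epsilon_z+H'+1}/(b-1)$. So $V=\sum_i c'_iM_i(p)$, where
$$c'_i=\sum_{|h|\le H'}\lambda_h(M_i)b^h+\frac{\phi(M_{i-1})b^{-H'}-\phi(M_i)b^{H'+1}}{b-1}$$
and $\phi(M_{-1})=0$. These coefficients are odd-periodic, so $V$ is tame. ∎

### A.3 Division and Statements

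**Proof of Lemma 3.11.** Let $g$ represent $G$, with degree at most $d\ge1$. Since there are points of every count, $g_m\ne0$ for all $m$. Increase $B$ as in Lemma 3.9.

Being the nondecreasing tuple of the leading monomial of $g_m$ is an odd-periodic predicate. Let $r$ be given for it by Lemma 3.4(3). Choose a residue $e\in[0,DB^r)$ that contains infinitely many members of $T$. Define
$$\Gamma'=\big(D,\ DB^{r+1},\ \{t>0:D\mid t,\ B^rt+e\in T\}\big)$$
and map its points by
$$(p_1,\dots,p_m,t)\mapsto(\underbrace{DB,\dots,DB^r}_{\text{low}},\ \underbrace{p_1,\dots,p_m}_{\text{middle}},\ \underbrace{t,Bt,\dots,B^{r-1}t,\,B^rt+e}_{\text{high}}).$$
The entries are multiples of $D$, the first is at least $B$, consecutive ratios are at least $B$, and the last lies in $T$. So this is a refinement.

Split each monomial of $g_{m+2r}$ into its low, middle, and high parts. By the choice of $r$, the leading monomial has middle part 1. Let $U$ be its high part. No monomial of $g_{m+2r}$ has a larger high part. Every monomial with high part $U$ has middle part 1, since otherwise it would exceed the leading monomial.

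The terms with high part $U$ therefore sum to $P(X_1,\dots,X_r)\,U$ for a nonzero polynomial $P$. The substitution turns $P$ into a rational number, which is nonzero by (2).

A high part with exponents $d_0,\dots,d_r$ becomes a nonzero constant times $Y^{\sum_id_iB^i}$. Since every $d_i\le d<B$, this degree is strictly increasing in the lexicographic order. All other terms thus have lower degree in $Y$. The degree $a_m$ and the coefficient $\gamma_m$ are odd-periodic, because the new polynomial is tame. ∎

**Proof of Lemma 3.12.**

*Division.* By Lemma 3.9, we may assume that $G'=G+[G=0]$ is tame. Apply Lemma 3.11 to $G'$, obtaining $g$, and let $f$ represent $F$.

The leading coefficient of $g$ in $Y$ is a nonzero rational. Long division in $Y$ therefore gives $f=Qg+R$ with $\deg_YR<a_m$, where $R=0$ if $a_m=0$. For each of the finitely many values of $(\gamma_m,a_m)$, this takes a bounded number of the operations in Lemma 3.8. Combining the cases by their indicators shows that $Q$ and $R$ are tame polynomials.

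All monomials of $R$, and all nonleading monomials of $g$, are below $Y^{a_m}$. By (2), after increasing $B$ we have $|R|<|G'|$ at every point. Hence $|F/G'-Q|<1$.

Refine so that $Z=\lfloor Q\rfloor$ is tame, using Lemma 3.10. Then $\lfloor F/G'\rfloor\in\{Z-1,Z,Z+1\}$, and so
$$\lfloor F/G'\rfloor=Z-1+\big[(F-ZG')G'\ge0\big]+\big[(F-(Z+1)G')G'\ge0\big].$$
This is tame after another increase of $B$. Multiplying by $[G\ne0]$ gives $F\ \mathrm{div}\ G$.

*Powers.* Apply Lemma 3.11 to $2F+1$, which is nowhere zero.

For counts with $a_m=0$, the value $F=(\gamma_m-1)/2$ is an odd-periodic function of $m$. So is $2^F$. The result is $2^F[F\ge0][2^F\le G]$, which Lemma 3.9 makes tame.

For counts with $a_m\ge1$, estimate (2) gives $|F|\ge c\,2^t$ and $|G|\le C'2^{d't}$ for large $B$. Here $c>0$, $C'$, and $d'$ are constants. Since $t\ge B$, for large $B$ either $F<0$ or $2^F>G$, and the result is 0. Combine the two cases by their indicators. ∎

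**Proof of Theorem 3.13.** We use structural induction, treating conditions as 0/1-valued expressions. For an expression, refine for each operand in turn, and then apply Lemma 3.8, 3.9, 3.10, or 3.12. Values that are already tame remain so. Boolean connectives are polynomials in their operands.

An assignment stores a tame value, and sequential composition composes two refinements. For a conditional, refine until the guard $\beta$ and the results $V_1,V_2$ of both branches are tame. Both results exist because all operators are total. The outcome is $\beta V_1+(1-\beta)V_2$.

For the triple, start with any refinement. Refine it until the input is tame, using $\mathcal I$, and then until the output is tame. ∎

### A.4 Soundness

**Proof of Lemma 4.1.** By Theorem 3.13 and Lemma 3.9, on some refinement $[y\ne0]$ depends only on the $\sim_q$-class of $m+1$, for an odd $q$. It therefore agrees at the counts $q$ and $2q$. A refinement shifts all counts by the same constant, so the corresponding original counts differ by $q$. One of them is odd and the other is even. ∎

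**Proof of Theorem 4.2.** Let $\ell=|u|$. Let $T$ be the set of positive multiples $t$ of $\ell$ such that the program is correct at width $t+|w_{\rm lo}w_{\rm hi}|$. Suppose that $T$ is infinite, and consider the grid $(\ell,2,T)$.

First take a predicate. To a point $p$ assign the input $w_{\rm lo}\,w\,w_{\rm hi}$, where $w$ has length $t$, has the block $u$ at offsets $p_1,\dots,p_m$, and has the block $v$ elsewhere. Fix an input variable, and let $\langle z\rangle$ be the number that its track encodes in a word $z$. The variable has the value
$$\langle w_{\rm lo}\rangle+2^{|w_{\rm lo}|}\Big(\langle v\rangle\frac{Y-1}{2^\ell-1}+(\langle u\rangle-\langle v\rangle)\sum_{j=1}^mX_j+\langle w_{\rm hi}\rangle Y\Big).$$
Also $N=2^{|w_{\rm lo}w_{\rm hi}|}Y$. This vector-state is tame, and the program returns 1 exactly at the odd counts. That contradicts Lemma 4.1.

Now take a function. The block sequences $uuu$ and $uvv$ both give words of $K$, which have exactly one mark. So $u$ and $v$ are unmarked, and the mark lies in $w_{\rm lo}$ or $w_{\rm hi}$. Its position is either a constant $c$ or $n-c$ for a constant $c$. Append $y:=y\,\&\,2^c$ or $y:=y\,\&\,(N\ \mathrm{div}\ 2^c)$ to the program, erase the mark from the inputs, and argue as before. ∎

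### A.5 Completeness and Decidability

We use two classical results.

**Krohn–Rhodes theorem [17].** For each finite monoid $\mathcal M$ there is a cascade of automata $\mathcal C_1,\dots,\mathcal C_k$, reading words over $\mathcal M$, whose joint state determines the product of the letters read so far. The action of $\mathcal C_j$ at each step is determined by the input letter and the current states of $\mathcal C_1,\dots,\mathcal C_{j-1}$. Each component is of one of two kinds:

- a *flip-flop*, which holds one bit and sets, resets, or keeps it;
- a simple group acting on itself by multiplication, where the group is a quotient of a subgroup of $\mathcal M$.

**Odd order theorem [7].** Every finite group of odd order is solvable. In particular, a nontrivial simple group of odd order is cyclic of prime order.

An *annotation* labels the positions $0,\dots,n-1$ with letters from a fixed finite alphabet. We store it as one integer in $[0,N)$ per letter.

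**Lemma A.1.** Plain programs can perform the following operations on annotations. Only the downward flip-flop uses fill.

1. *Local maps.* The new letter at position $i$ is a fixed function of $i\bmod L$, of $n\bmod L$, and of the old letters within a fixed distance of $i$. Here $L$ is a constant, and positions outside the word read as blank.
2. *Flip-flops.* Given an action at each position, annotate each position with the state of a flip-flop that scans the word upward or downward.
3. *Odd counters.* Do the same for a counter modulo a fixed odd $q\ge3$.

**Proof.** (1) We may assume $L\ge2$. Put $b=2^L$ and $e=n\bmod L$. Then
$$N-1=(b-1)\nu+(2^e-1),\qquad \nu=\sum_{j<\lfloor n/L\rfloor}2^{e+jL}.$$
Dividing $N-1$ by $b-1$ yields $\nu$, and the remainder lets the program branch on $e$. The mask $\mu=(2^{L-e}\nu+1)\,\&\,(N-1)$ selects the multiples of $L$. In each branch, a local map is a Boolean combination of constant shifts of $\mu$, $N-1$, and the given annotations.

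(2) Let the disjoint masks $a$ and $c$ mark the set and reset positions, and let the initial state be 0. Put $\bar c=N-1-c$. In the sum $a+\bar c$, a set position generates a carry, a reset position absorbs it, and any other position passes it on. So bit $i$ of $(a+\bar c)\oplus a\oplus\bar c$, where $\oplus$ is bitwise exclusive or, is the state before position $i$. For a downward scan, bit $i$ of $\mathrm{fill}(a,\bar c)$ is the state after position $i$.

(3) By local maps, it suffices to count the ones of a single word $z$. Choose $L\ge2$ with $b=2^L=\kappa q+1$ for an integer $\kappa$. For $0\le a<L$, the number $z_a=(z\ \mathrm{div}\ 2^a)\,\&\,\mu$ has bit $jL+a$ of $z$ as its base-$b$ digit $j$.

Let $\zeta\in\{0,1\}$ be that digit, and let $\rho$ be the sum of the higher digits modulo $q$. Since $b\equiv1\pmod q$, long division shows that digit $j$ of $z_a\ \mathrm{div}\ q$ is
$$\Big\lfloor\frac{b\rho+\zeta}{q}\Big\rfloor=\kappa\rho+\Big\lfloor\frac{\rho+\zeta}{q}\Big\rfloor .$$
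This equals $\kappa\rho$ if $\rho<q-1$, and is at least $\kappa(q-1)$ otherwise. It therefore determines $\rho$.

The number of ones of $z$ at positions $\ge i$, modulo $q$, is thus a local map of $z$ and the $L$ quotients. This gives the downward scan. For the upward scan, branch on the value at position 0, which is the total, and subtract. ∎

**Proof of Theorem 4.3.** The implication (4)⇒(1) is immediate, and (1)⇒(2) is Theorem 4.2.

(2)⇒(3). A subgroup of even order, with identity $e$, contains an element $g$ such that
$$e^2=g^2=e,\qquad eg=ge=g\ne e. \tag{3}$$
Choose words $u,v$ of length $s$ with $\eta(u)=g$ and $\eta(v)=e$. A nonempty sequence of these blocks has image $g$ if it contains an odd number of $u$'s, and image $e$ otherwise.

Since the automaton is minimal and $g\ne e$, there are words $w_{\rm lo},w_{\rm hi}$ such that exactly one of $w_{\rm lo}uw_{\rm hi}$ and $w_{\rm lo}vw_{\rm hi}$ lies in $K$. If it is the second, replace $w_{\rm lo}$ by $w_{\rm lo}u$. We obtain a parity witness.

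(3)⇒(4). Let $\mathcal M=\Sigma\cup\{\eta(\varepsilon)\}$. Its subgroups have odd order. By the two classical theorems, it has a cascade of flip-flops and counters with odd modulus.

Cut the input $w_0\cdots w_{n-1}$ into blocks of length $s$, starting at position 0. A local map labels the last position of each complete block with the block's image in $\Sigma$, and labels all other positions with the identity. Run the cascade on this annotation one component at a time. A local map computes the actions of the component, and Lemma A.1 computes its states.

We now know, at position $i$, the product of the complete blocks before $i$. One more local map multiplies in the remaining letters, of which there are fewer than $s$. This gives $\eta(w_0\cdots w_{i-1})$ at every position, without using fill.

For a predicate, this value and the letter at position $n-1$ determine the answer. The program reads them with the mask $N\ \mathrm{div}\ 2$. For a causal function, output bit $i$ is determined by this value and $w_i$.

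For a general function, the mirror construction with downward scans gives $\eta(w_{i+1}\cdots w_{n-1})$. It uses the opposite monoid of $\mathcal M$, whose subgroups have the same orders. The prefix value, the marked letter $w_i$, and the suffix value determine output bit $i$, so a final local map produces $y$. ∎

**Proof of Theorem 4.4.** Minimize the automaton. The specification is unrealizable iff there are words $u,v$ of equal positive length whose images $g,e$ satisfy (3). Indeed, the proof of Theorem 4.3 obtains such words from a subgroup of even order, and obtains a witness from any such words.

A nondeterministic algorithm guesses $u$ and $v$ together, one pair of letters at a time. It stores only the two transformations, and finally checks (3). By Savitch's theorem, polynomial space suffices.

If the check can succeed, a finite search finds $u$, $v$, and the distinguishing context. Otherwise a suitable cascade exists and can be found by enumeration, since correctness of a cascade is a finite check. The construction above then yields the program. ∎
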